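# WORST-CASE ITERATION COUNTS FOR SPATIAL PRICE EQUILIBRIUM: PAIRS VERSUS BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many Gauss-Seidel-Newton iterations are needed to realize all but a small fraction $\varepsilon$ of the gains from trade between $m$ origins and $n$ destinations. The slope of each price or cost function may vary by at most a fixed factor $\kappa<2$, and the initial flow must be no worse than no trade. Slopes of different functions may be arbitrarily far apart. When the flows out of each origin form a block whose quadratic subproblem is solved exactly, $O(\varepsilon^{-3})$ iterations suffice for all $m$ and $n$, and the exponent 3 is best possible. When flows are modified one at a time in lexicographic order, the worst case has exact order $\min\{n/\varepsilon,\ m/\varepsilon^2\}$, for $m\le n$ and $n\ge4$.

## RÉSUMÉ

Combien d'itérations de Gauss-Seidel-Newton faut-il pour réaliser, à une petite fraction $\varepsilon$ près, les gains de l'échange entre $m$ origines et $n$ destinations ? La pente de chaque fonction varie au plus d'un facteur fixé $\kappa<2$, et le flot initial vaut au moins l'absence d'échanges. Par blocs d'origine, avec résolution exacte des sous-problèmes, $O(\varepsilon^{-3})$ itérations suffisent quelle que soit la taille, et l'exposant est optimal. Paire par paire, dans l'ordre lexicographique, le pire cas est d'ordre $\min\{n/\varepsilon,\ m/\varepsilon^2\}$ pour $m\le n$ et $n\ge4$.

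## 1. INTRODUCTION

Consider one commodity shipped in quantities $t_{ij}\ge0$ from origins $i$, $1\le i\le m$, to destinations $j$, $1\le j\le n$. Write $d_i=\sum_jt_{ij}$ and $b_j=\sum_it_{ij}$. Given supply prices $S_i(d_i)$, demand prices $I_j(b_j)$ and transportation costs $c_{ij}(t_{ij})$, a flow is in equilibrium when

$$S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge0,\quad\text{with equality if }t_{ij}>0. \tag{1.1}$$

These are the optimality conditions of

$$\underset{t\ge0}{\text{Min}}\ \ g(t)=\sum_i\int_0^{d_i}S_i+\sum_{i,j}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j. \tag{1.2}$$

The function $-g$ is the net social payoff of Samuelson (1952). If $t^*$ is optimal, $W=-g(t^*)$ measures the gains from trade.

Ferland, Zubieta and Spiess (1986) solve (1.2) by cyclic Newton steps, taken on one origin-destination (O-D) pair or on all the flows out of one origin. In their experiments the first method lost ground as the problems grew, while two block variants remained efficient. This suggests a question. *Can the number of iterations needed to realize a given share of $W$ be bounded independently of the data and of the size of the market, and does the answer depend on the decomposition?*

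Related block methods are studied by Dafermos and Nagurney (1989) and Marcotte et al. (1992). Eydeland and Nagurney (1989) give rate and complexity estimates in the strictly convex quadratic case.

For general cyclic coordinate methods, the bounds of Beck and Tetruashvili (2013) and Sun and Hong (2015) depend on the data and grow with the number of blocks. Sun and Ye (2021) and Kamri et al. (2025) show that such growth really occurs. Gladin and Ibodova (2026) obtain instance-dependent linear rates under box constraints, and show that the Hessian alone does not control them.

The closest result is due to Diakonikolas et al. (2022), from whom we take the idea that nonnegativity permits data-independent bounds on the relative error. Their method, for quadratic problems, is randomized and accelerated, and its guarantee is faster than those below. Our subject is the classical cyclic methods, for which we know of no earlier bound independent of both data and size.

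We make the following hypotheses.

**H1.** The functions are $C^1$ on $[0,\infty)$, and there are $s_i,r_j,e_{ij}\ge0$ and $1\le\kappa<2$ such that
$$s_i\le S_i'\le\kappa s_i,\qquad r_j\le-I_j'\le\kappa r_j,\qquad e_{ij}\le c_{ij}'\le\kappa e_{ij}.$$

**H2.** $h_{ij}=s_i+r_j+e_{ij}>0$ for all $(i,j)$.

**H3.** The initial flow $t^0\ge0$ satisfies $g(t^0)\le0$. For instance, $t^0=0$.

Affine problems have $\kappa=1$, and H2 makes the Newton steps well defined. The quadratic and logarithmic test functions of Ferland et al. do not satisfy H1 globally.

Let $\Delta_k=g(t^k)-g(t^*)$ be the gap after $k$ iterations. Throughout, $C$ denotes constants depending only on $\kappa$.

In Section 2 we prove that, for $m\le n$, the pairs decomposition satisfies $\Delta_k\le CW\min\{n/k,\sqrt{m/k}\}$. In Section 3 we prove that the block decomposition satisfies $\Delta_k\le CW\min\{m/k,k^{-1/3}\}$. The terms $n/k$ and $m/k$ follow from the usual one-iteration argument. The terms $\sqrt{m/k}$ and $k^{-1/3}$ are the main results, and require following each node over many iterations. Section 4 gives affine problems showing that the first bound and the exponent $1/3$ are sharp.

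## 2. O-D PAIRS DECOMPOSITION

We begin with two facts used for both decompositions. Let

$$Q(x)=\sum_is_i\Big(\sum_jx_{ij}\Big)^2+\sum_jr_j\Big(\sum_ix_{ij}\Big)^2+\sum_{i,j}e_{ij}x_{ij}^2 .$$

By H1, $g-Q/2$ is convex, and $Q(t)\ge\sum h_{ij}t_{ij}^2$ for $t\ge0$. Hence $t^*$ exists, and

$$Q(t-t^*)\le2\,(g(t)-g(t^*))\qquad(t\ge0). \tag{2.1}$$

Convexity also gives $-W\le g(t/2)\le g(t)/2-Q(t)/8$. Therefore

$$\sum h_{ij}t_{ij}^2\le Q(t)\le8W\qquad\text{if }t\ge0,\ g(t)\le0. \tag{2.2}$$

Neither algorithm increases $g$, so (2.2) applies to all iterates and the case $W=0$ is trivial. Multiplying all functions by a positive constant does not change the iterates. **In the propositions and proofs of Sections 2 and 3 we therefore take $W=1$.**

**O-D ALGORITHM**

*Step 0.* Choose $t^0$ and a fixed order of the pairs. Set $k=1$.

*Step 1.* For each pair in turn, replace $t_{ij}$ by $\max\{0,\ t_{ij}-\nabla_{ij}g/\nabla^2_{ij}g\}$. Here $\nabla_{ij}g$ and $\nabla_{ij}^2g$ are the first and second derivatives in $t_{ij}$ at the current flow.

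*Step 2.* Call the result $t^k$, increase $k$ by one and return to Step 1.

Put $\delta^k=t^k-t^{k-1}$. Let $d_{ij}^k$ and $b_{ij}^k$ be the values of $d_i$ and $b_j$ just after $(i,j)$ is treated in iteration $k$. The partial derivative at that moment is

$$G_{ij}^k=S_i(d^k_{ij})+c_{ij}(t_{ij}^k)-I_j(b_{ij}^k).$$

Let $\mu_{ij}^k=\nabla_{ij}g+\delta^k_{ij}\nabla_{ij}^2g$ be its linear prediction. Along the step the second derivative stays in $[h_{ij},\kappa h_{ij}]$, so

$$\mu_{ij}^k\ge0,\qquad\mu_{ij}^kt_{ij}^k=0,\qquad|G_{ij}^k-\mu_{ij}^k|\le h_{ij}|\delta_{ij}^k|. \tag{2.3}$$

Let $R_i^k\ge0$ be the largest increase of $d_i$ from one moment of iteration $k$ to a later one, the beginning included. Define $\bar R_j^k$ likewise for $b_j$. Put

$$E_k=\sum_{i,j}\big(h_{ij}(\delta_{ij}^k)^2+\mu_{ij}^kt_{ij}^{k-1}\big),\qquad F_k=E_k+\sum_is_i(R_i^k)^2+\sum_jr_j(\bar R_j^k)^2 .$$

**Proposition 2.1.** Under H1, H2 and H3, for all $k\ge1$:

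i) $E_k\le C(\Delta_{k-1}-\Delta_k)$;

ii) $\Delta_k^2\le C(F_k+F_{k+1})$.

**Proof.** i) Omit the subscripts. One step decreases $g$ by at least

$$-\delta^k\nabla g-\tfrac\kappa2h(\delta^k)^2\ \ge\ -\mu^k\delta^k+(1-\tfrac\kappa2)h(\delta^k)^2,$$

and $-\mu^k\delta^k=\mu^kt^{k-1}$.

ii) Compare $\nabla_{ij}g(t^k)$ with $G^k_{ij}$ and with $G_{ij}^{k+1}$. By H1 and (2.3),

$$\nabla_{ij}g(t^k)\le\mu_{ij}^k+h_{ij}|\delta_{ij}^k|+2s_iR_i^k+2r_j\bar R_j^k,$$
$$-\nabla_{ij}g(t^k)\le3h_{ij}|\delta_{ij}^{k+1}|+2s_iR_i^{k+1}+2r_j\bar R_j^{k+1}.$$

Multiply the first line by $t_{ij}^k$ and the second by $t_{ij}^*$, and sum. The left side is $\nabla g(t^k)^T(t^k-t^*)\ge\Delta_k$. By the Cauchy-Schwarz inequality and (2.2), the right side is at most $C(\sqrt{F_k}+\sqrt{F_{k+1}})$. □

The next result bounds the rise at one node independently of its number of arcs. A rise that is large compared with the decrease of $g$ must persist, and so accumulates more flow than (2.2) allows. This is similar in spirit to the one-sided estimate of Oleinik (1957).

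**Proposition 2.2.** Let $t_l^k\ge0$ for $0\le k\le K$, and $\mu_l^k,\eta_l^k,\gamma_k\ge0$ for $1\le k\le K$, where $1\le l\le n$. Put $\delta_l^k=t_l^k-t_l^{k-1}$ and

$$u_l^k=\sum_{l'\le l}t_{l'}^k+\sum_{l'>l}t_{l'}^{k-1}\qquad(0\le l\le n).$$

Suppose that, for $1\le a,a'\le k\le K$ and $1\le l\le n$,

$$u_l^a-u_l^{a'}\le\mu_l^a+\eta_l^1+\dots+\eta_l^k,\qquad\mu_l^kt_l^k=0, \tag{2.4}$$
$$\sum_l(\delta_l^k)^2\le\gamma_k^2,\qquad\sum_l\mu_l^kt_l^{k-1}\le\gamma_k^2,\qquad\sum_l|\delta_l^a|\eta_l^{a'}\le\gamma_a\gamma_{a'}. \tag{2.5}$$

Then $R=\max_{p\le q}(u_q^1-u_p^1)$ satisfies $R^2\le16(u_n^K/K)^2+256\,\Theta$, where

$$\Theta=\gamma_1\sum_{k=1}^K\gamma_k+\sum_{k=2}^K\sqrt{K/k}\ \beta_k^2,\qquad\beta_k=\gamma_k+\frac1{k-1}\sum_{a<k}\gamma_a .$$

**Proof.** We may assume $R^2>256\,\Theta$. Let $R=u_q^1-u_p^1$ and $z=u_p^1$.

i) *One position stays high.* The indices $l\in(p,q]$ with $\delta_l^1>0$ and $u_l^1\ge z+3R/4$ have $\sum\delta_l^1\ge R/4$. By (2.5), one of them, say $q'$, has $\sum_k\eta_{q'}^k\le4\Theta/R\le R/4$. Since $t_{q'}^1>0$, we have $\mu_{q'}^1=0$. Then (2.4) gives

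$$u_{q'}^k\ge z+R/2\qquad(1\le k\le K). \tag{2.6}$$

ii) *Position $p$ stays low on average.* Let $\bar u_l^k=\frac1k\sum_{a\le k}u_l^a$, so that

$$\bar u_l^k-\bar u_{l-1}^k=(t_l^k-t_l^0)/k. \tag{2.7}$$

We show by induction that $\bar u_p^k\le z+R/4$. This is clear for $k=1$. Let $k\ge2$, assume it for smaller indices, and put

$$f_l=u_l^k-\bar u_l^{k-1},\qquad\sigma_l=(-\delta_l^k)_++\frac{(t_l^{k-1}-t_l^0)_+}{k-1}.$$

By (2.7), $f_l+\sigma_l\ge f_{l-1}$. By (2.6), (2.7) and the induction hypothesis, $\sum_{p<l\le q'}\sigma_l\ge R/4$. Moreover, for $l\ge1$,

$$f_l\le\mu_l^k+\sum_{a\le k}\eta_l^a,\qquad\sigma_l\le2t_l^{k-1},\qquad\sigma_l\le|\delta_l^k|+\frac1{k-1}\sum_{a<k}|\delta_l^a| .$$

Since $\sum_{a\le k}\gamma_a\le(k-1)\beta_k$, it follows from (2.5) that

$$\sum_l\sigma_l\big((f_l)_++\sigma_l\big)\le2\gamma_k^2+(k-1)\beta_k^2+\beta_k^2\le2k\beta_k^2. \tag{2.8}$$

Let $\lambda_k=\frac R{16}\sqrt{k/K}$, and let $l^*$ be the first index with $\sigma_{p+1}+\dots+\sigma_{l^*}\ge\lambda_k$. For $p<l\le l^*$ we have $f_l+\sigma_l\ge f_{l-1}\ge f_p-\lambda_k$. Thus (2.8) gives $\lambda_k(f_p-\lambda_k)_+\le2k\beta_k^2$, and

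$$\bar u_p^k-\bar u_p^{k-1}=\frac{f_p}k\le\frac{\lambda_k}k+\frac{2\beta_k^2}{\lambda_k}.$$

Adding these inequalities for the indices $2,\dots,k$ gives $\bar u_p^k-z\le R/8+32\Theta/R\le R/4$. This completes the induction.

iii) By (2.6) and (2.7), $R/4\le\bar u_{q'}^K-\bar u_p^K\le u_n^K/K$. □

The following lemma converts our estimates into rates.

**Lemma 2.3.** Let $1\ge\Delta_1\ge\Delta_2\ge\dots\ge0$, and let $\omega_L=(a/L)^\nu$ with $a\ge1$ and $0<\nu\le1$. Suppose that $\Delta_{2L}^2\le C_0\,\omega_L(\omega_L+\Delta_L)$ for all integers $L\ge a$. Then $\Delta_k\le C_1\omega_k$ for all $k$, where $C_1$ depends only on $C_0$.

**Proof.** The ratios $y_L=\Delta_L/\omega_L$ satisfy $y_L\le2$ for $L\le2a$, and $y_{2L}^2\le4C_0(1+y_L)$ for $L\ge a$. They are therefore bounded along the powers of two. For $L\le k<2L$ we have $y_k\le2y_L$. □

**Theorem 2.4.** Assume H1, H2 and H3. For any fixed order of the pairs and all $k\ge1$, the O-D Algorithm satisfies

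$$\Delta_k\le CW\min\Big\{1,\ \frac{\max(m,n)}k,\ \sqrt{\frac{\min(m,n)}k}\Big\}.$$

**Proof.** The bound $\Delta_k\le W$ follows from H3. The functions $S_i$ and $-I_j$ play symmetric roles, so let $m\le n$. Put $V_j^k=\sum_i|\delta_{ij}^k|$. Then

$$\sum_jr_j(\bar R_j^k)^2\le\sum_jr_j(V_j^k)^2\le mE_k, \tag{2.9}$$

and similarly $\sum_is_i(R_i^k)^2\le nE_k$. By Proposition 2.1,

$$L\Delta_{2L}^2\le C\sum_{k=L+1}^{2L+1}F_k,\qquad\sum_{k>L}E_k\le C\Delta_L. \tag{2.10}$$

Hence $\Delta_{2L}^2\le C(n/L)\Delta_L$, and Lemma 2.3 gives $\Delta_k\le Cn/k$.

For the last bound, define

$$\eta_{ij}^k=3h_{ij}|\delta_{ij}^k|+2r_jV_j^k,\qquad(\gamma_i^k)^2=\sum_j\Big(mh_{ij}(\delta_{ij}^k)^2+\mu_{ij}^kt_{ij}^{k-1}+\frac{(\eta_{ij}^k)^2}{mh_{ij}}\Big).$$

Since $(\eta_{ij}^k)^2/h_{ij}\le18h_{ij}(\delta_{ij}^k)^2+8r_j(V_j^k)^2$, relation (2.9) gives $\sum_i(\gamma_i^k)^2\le27mE_k$.

For iterations $a\ne a'$, H1 and (2.3) give

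$$S_i(d_{ij}^a)-S_i(d_{ij}^{a'})\le\mu_{ij}^a+h_{ij}\big(|\delta_{ij}^a|+|\delta_{ij}^{a'}|\big)+2e_{ij}|t_{ij}^a-t_{ij}^{a'}|+2r_j|b_{ij}^a-b_{ij}^{a'}| .$$

Consequently $s_i(d_{ij}^a-d_{ij}^{a'})\le\mu_{ij}^a+\sum_k\eta_{ij}^k$, where $k$ runs from $\min(a,a')$ to $\max(a,a')$.

Fix an origin with $s_i>0$ and number its arcs in the order of treatment. Proposition 2.2 applies to its flows in $t^N,\dots,t^{N+K}$, with the data $\mu/s_i$, $\eta/s_i$ and $\gamma_i/\sqrt{s_i}$. It yields

$$s_i(R_i^{N+1})^2\le16s_i(d_i^{N+K})^2/K^2+256\,\Theta_{iN},$$

where $\Theta_{iN}$ is formed from $\gamma_i^{N+1},\dots,\gamma_i^{N+K}$.

Sum over $L\le N\le2L$, and write $U_i=\sum_{k>L}(\gamma_i^k)^2$. Each product $\gamma_1\gamma_k$ in $\Theta$ contributes at most $U_i$, by Cauchy-Schwarz. Each $\beta_k^2$ contributes at most $4U_i$, by the triangle inequality. As $\sum_{k=2}^K\sqrt{K/k}\le2K$, we get $\sum_N\Theta_{iN}\le9KU_i$.

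Now sum over $i$ and use (2.2), (2.9) and (2.10):

$$\Delta_{2L}^2\le C\big(K^{-2}+mK\Delta_L/L\big).$$

For $L\ge m$ take $K=\lceil\sqrt{L/m}\,\rceil$, and apply Lemma 2.3 with $\omega_L=\sqrt{m/L}$. □

## 3. BLOCK DECOMPOSITION

We analyze the basic block scheme of Ferland et al. (their subproblem (3.1)), and not its active set variants.

**BLOCK ALGORITHM**

*Step 0.* Choose $t^0$. Set $k=1$.

*Step 1.* For $i=1,\dots,m$, form the second order Taylor polynomial of $g$ in $(t_{i1},\dots,t_{in})$ at the current flow. Replace these variables by a minimizer of that polynomial over the nonnegative orthant.

*Step 2.* Call the result $t^k$, increase $k$ by one and return to Step 1.

The minimizer exists by H2. Blocks formed by destination are treated symmetrically.

### 3.1 One iteration

Let $b_{ij}^k$ be the value of $b_j$ just after block $i$ in iteration $k$, and let $G_{ij}^k=S_i(d_i^k)+c_{ij}(t_{ij}^k)-I_j(b_{ij}^k)$. Let $\mu_{ij}^k$ be the partial derivative of the Taylor polynomial at the minimizer. In place of (2.3) we have $\mu_{ij}^k\ge0$, $\mu_{ij}^kt_{ij}^k=0$ and

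$$|G_{ij}^k-\mu_{ij}^k|\le\zeta_{ij}^k:=s_i|d_i^k-d_i^{k-1}|+(r_j+e_{ij})|\delta_{ij}^k|. \tag{3.1}$$

In this section,

$$E_k=\sum_is_i(d_i^k-d_i^{k-1})^2+\sum_{i,j}\big((r_j+e_{ij})(\delta_{ij}^k)^2+\mu_{ij}^kt_{ij}^{k-1}\big).$$

**Proposition 3.1.** Under H1, H2 and H3:

i) $E_k\le C(\Delta_{k-1}-\Delta_k)$;

ii) $\displaystyle\Delta_k\le C\sqrt{E_k}+2\sum_{i,j}r_j(t_{ij}^k+t_{ij}^*)\,|b_{ij}^k-b_j^k|$;

iii) for $k\ge2$, $\displaystyle\sum_{i,j}r_j\big(t_{ij}^{k-1}|b_{ij}^k-b_{ij}^{k-1}|+(\delta_{ij}^k)^2\big)\le C\big(\sqrt{E_k}+\sqrt{E_{k-1}}\big)$.

**Proof.** i) On block $i$, the Hessian of $g$ lies between the restriction of $Q$ and $\kappa$ times that restriction. The argument of Proposition 2.1 i) therefore applies.

ii) By Cauchy-Schwarz and (2.2), if $t$ is $t^*$ or any iterate,

$$\sum_{i,j}t_{ij}\zeta_{ij}^k\le\sqrt{Q(t)E_k}\le\sqrt{8E_k}. \tag{3.2}$$

Also $|\nabla_{ij}g(t^k)-\mu_{ij}^k|\le\zeta_{ij}^k+2r_j|b_{ij}^k-b_j^k|$ and $\mu_{ij}^k(t_{ij}^k-t_{ij}^*)\le0$. Insert these in $\Delta_k\le\nabla g(t^k)^T(t^k-t^*)$.

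iii) Comparing $G_{ij}^k$ with $G_{ij}^{k-1}$ and using (3.1), we find

$$r_j|b_{ij}^k-b_{ij}^{k-1}|\le\mu_{ij}^k+\mu_{ij}^{k-1}+3\zeta_{ij}^k+\zeta_{ij}^{k-1}.$$

Multiply by $t_{ij}^{k-1}$, which annihilates $\mu_{ij}^{k-1}$, and sum. Conclude with (3.2) and $E_k\le C\sqrt{E_k}$, which follows from i). □

Part iii) is where the blocks matter. The price of an origin moves only once per iteration, so the decrease of $g$ controls its whole movement with no factor $m$ or $n$.

### 3.2 A bound independent of size

We list the successive flows into one destination as a single sequence. The next result shows that a total which nearly repeats from one iteration to the next must, on average, be nearly constant within iterations. The proof uses an interaction functional, a device borrowed from conservation laws (Glimm, 1965; Golse and Perthame, 2013).

**Proposition 3.2.** Let $K\ge1$, and let $x_\tau\ge0$ for $-2m<\tau\le(K+2)m$. With $J_\tau=\{\tau-m+1,\dots,\tau\}$, put

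$$u_\tau=\sum_{\sigma\in J_\tau}x_\sigma,\qquad T_\tau=\sum_{\sigma\in J_\tau}x_\sigma|u_\sigma-u_\tau|,$$
$$\epsilon_\tau=x_{\tau-m}|u_\tau-u_{\tau-m}|+(x_\tau-x_{\tau-m})^2,\qquad Y=(u_{-m}+u_0)^2+\sum_{\tau=1}^{(K+2)m}\epsilon_\tau .$$

Then, for $1\le i\le m$,

$$\sum_{k=1}^KT_{km+i}\le14\sqrt K\,Y,\qquad\sum_{k=1}^K|u_{km+i}^2-u_{km+m}^2|\le58\sqrt K\,Y. \tag{3.3}$$

**Proof.** i) *A nearly conserved quantity.* For $\tau\ge0$ let

$$Z_\tau=\sum_{\sigma\in J_\tau}x_\sigma u_\sigma-\tfrac12u_\tau^2,\qquad D_\tau=\sum_{\sigma\in J_\tau}x_\sigma(u_\sigma-u_\tau)^2 .$$

Expanding gives

$$\sum_{\sigma\in J_\tau}x_\sigma(u_\tau-u_\sigma)=\tfrac12u_\tau^2-Z_\tau,\qquad\sum_{\sigma\in J_\tau}x_\sigma(\tfrac12u_\sigma^2-Z_\tau)=\tfrac12D_\tau. \tag{3.4}$$

Since $u_\tau-u_{\tau-1}=x_\tau-x_{\tau-m}$,

$$Z_\tau-Z_{\tau-1}=x_{\tau-m}(u_\tau-u_{\tau-m})+\tfrac12(x_\tau-x_{\tau-m})^2,\quad\text{so}\quad|Z_\tau-Z_{\tau-1}|\le\epsilon_\tau. \tag{3.5}$$

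ii) *A bound on the totals.* We claim that $u_\tau\le M:=\sqrt{8Y}$ for $-m<\tau\le(K+1)m$. For $\tau\le0$ we have $u_\tau\le u_{-m}+u_0$. This also gives $Z_0\le(u_{-m}+u_0)^2$.

Let $\tau>0$. For $\sigma\in J_\tau$ put $y_\sigma=x_{\tau-m+1}+\dots+x_\sigma$. Then $u_\sigma\ge y_\sigma$ and $u_{\sigma+m}\ge u_\tau-y_\sigma$, whence

$$u_\sigma+|u_{\sigma+m}-u_\sigma|\ge\max\{y_\sigma,u_\tau/2\}.$$

Multiply by $x_\sigma$ and sum. The right side is an upper Riemann sum for $\int_0^{u_\tau}\max\{y,u_\tau/2\}\,dy=\frac58u_\tau^2$. With (3.5) this gives

$$\tfrac18u_\tau^2\le Z_\tau+\sum_{\sigma\in J_{\tau+m}}\epsilon_\sigma\le Y .$$

iii) *The interaction functional.* For $0\le\tau\le(K+1)m$ let

$$\Phi_\tau=\sum_{\substack{\sigma',\sigma\in J_\tau\\ \sigma'<\sigma}}x_{\sigma'}x_\sigma(u_\sigma-u_{\sigma'}),\qquad\text{so that }|\Phi_\tau|\le M^3/2 .$$

Passing from $\Phi_{\sigma-1}$ to $\Phi_\sigma$ adds the pairs containing $\sigma$ and removes those containing $\sigma-m$. By the first identity in (3.4),

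$$\Phi_\sigma-\Phi_{\sigma-1}=x_\sigma(\tfrac12u_\sigma^2-Z_\sigma)+x_{\sigma-m}(\tfrac12u_\sigma^2-Z_\sigma)-x_{\sigma-m}(u_\sigma-u_{\sigma-m})(u_\sigma-x_\sigma).$$

Sum over $\sigma\in J_\tau$, where $\tau\ge m$, and put $\bar\epsilon=\sum_{\sigma\in J_\tau}\epsilon_\sigma$. We bound the three sums using (3.4) and (3.5).

- In the first, replacing $Z_\sigma$ by $Z_\tau$ costs at most $M\bar\epsilon$ and leaves $D_\tau/2$.
- In the second, replacing $Z_\sigma$ by $Z_{\tau-m}$ and $u_\sigma$ by $u_{\sigma-m}$ costs at most $2M\bar\epsilon$ and leaves $D_{\tau-m}/2\ge0$.
- The third is at most $M\bar\epsilon$ in absolute value.

Therefore $\Phi_\tau-\Phi_{\tau-m}\ge D_\tau/2-4M\bar\epsilon$. Summing over $\tau=km+i$, $1\le k\le K$, gives

$$\sum_kD_{km+i}\le2M^3+8MY=3M^3 .$$

iv) By Cauchy-Schwarz, $T_\tau^2\le MD_\tau$. Hence $\sum_kT_{km+i}^2\le3M^4=192Y^2$, which implies the first inequality in (3.3).

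By (3.4), $|\frac12u_\tau^2-Z_\tau|\le T_\tau$. Thus $|u_\tau^2-u_{\tau'}^2|\le2T_\tau+2T_{\tau'}+2|Z_\tau-Z_{\tau'}|$. The second inequality follows from the first and (3.5). □

**Theorem 3.3.** Assume H1, H2 and H3. For all $m$, $n$ and $k\ge1$, the Block Algorithm satisfies

$$\Delta_k\le CW\min\{k^{-1/3},\ m/k\}.$$

**Proof.** We have $|b_{ij}^k-b_j^k|\le V_j^k=\sum_{i'}|\delta_{i'j}^k|$ and $\sum_jr_j(V_j^k)^2\le mE_k$. Proposition 3.1 ii) and (2.2) then give $\Delta_k^2\le CmE_k$. Hence $\Delta_{2L}^2\le C(m/L)\Delta_L$, and Lemma 2.3 yields the bound $Cm/k$.

For the other bound, let $\pi_{ij}=t_{ij}^*/b_j^*$, with $\pi_{ij}=0$ if $b_j^*=0$. Put

$$T_j^k=\sum_it_{ij}^k|b_{ij}^k-b_j^k|,\qquad X_j^k=\sum_i\pi_{ij}\,|(b_{ij}^k)^2-(b_j^k)^2| .$$

The number $v=\sum_i\pi_{ij}|b_{ij}^k-b_j^k|$ satisfies $b_j^kv\le X_j^k$ and $v^2\le X_j^k$. Therefore

$$2\sum_it_{ij}^*|b_{ij}^k-b_j^k|=2b_j^*v\le2X_j^k+2|b_j^*-b_j^k|\sqrt{X_j^k}\le6X_j^k+\tfrac14(b_j^*-b_j^k)^2 .$$

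By (2.1), $\frac14\sum_jr_j(b_j^*-b_j^k)^2\le\Delta_k/2$. Proposition 3.1 ii) now becomes

$$\Delta_k\le C\Big(\sqrt{E_k}+\sum_jr_j(T_j^k+X_j^k)\Big). \tag{3.6}$$

Fix $N,K\ge1$. For each destination $j$, apply Proposition 3.2 to $x_{km+i}=t_{ij}^{N+1+k}$, where $-2\le k\le K+1$ and $1\le i\le m$. Then $u_{km+i}=b_{ij}^{N+1+k}$ for $k\ge-1$, while $u_{-m}=b_j^{N-1}$ and $u_0=b_j^N$. By (2.2) and Proposition 3.1 iii), the corresponding numbers $Y_j$ satisfy

$$\sum_jr_jY_j\le C\Lambda,\qquad\Lambda=1+\sum_{k=N}^{N+K+2}\sqrt{E_k}.$$

Sum (3.6) over $N+2\le k\le N+K+1$ and use (3.3). This gives

$$\Delta_{N+K+1}\le C\Lambda/\sqrt K. \tag{3.7}$$

Let $L\ge8$ and $K=\lfloor L^{2/3}\rfloor$. The iterations $L+1,\dots,2L$ contain at least $L/(4K)$ disjoint runs of $K+3$ consecutive iterations. On one of them $\sum E_k\le CK\Delta_L/L$, so that $\Lambda\le1+CK\sqrt{\Delta_L/L}$. By (3.7),

$$\Delta_{2L}^2\le C\big(K^{-1}+K\Delta_L/L\big)\le CL^{-1/3}\big(L^{-1/3}+\Delta_L\big).$$

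Lemma 2.3, with $a=8$ and $\nu=1/3$, completes the proof. □

**Remark 3.4.** The restriction $\kappa<2$ is needed only to make the Newton steps decrease $g$. If $g$ itself is minimized over each pair or block, take $\mu=G$. Part i) of Propositions 2.1 and 3.1 then follows from the convexity of $g-Q/2$, and the other estimates change only in their constants. For exact minimization, Theorems 2.4 and 3.3 thus hold for every finite $\kappa$.

## 4. WORST-CASE PROBLEMS

Both lower bounds come from a price wave that travels through the market and decays slowly. For a single origin, this is the mechanism of the example of Sun and Ye (2021). The small loss incurred by lexicographic pairwise averaging is also known in heat exchange (Mishchenko and Pshenichka, 2017). Here the wave must in addition keep all flows nonnegative and carry a prescribed share of $W$.

**Proposition 4.1.** Let $p\ge1$, $q\ge4$ and $k\ge1$ be integers. Let $0<\theta\le1/100$ and $0\le\xi\le\theta$ satisfy

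$$k\theta\,(2\pi/q+\theta/p+\xi\theta)\le0.07. \tag{4.1}$$

There are complex numbers $y,z,\lambda$ with $y^p=z^q=\lambda$ and $0.93\le|\lambda|^k\le1$ such that

$$\alpha=1-1/y,\quad\beta=1-1/z,\quad\gamma=1-1/\lambda,\qquad A=\operatorname{Im}\alpha,\quad B=-\operatorname{Im}\beta,\quad\Gamma=\operatorname{Im}\gamma$$

satisfy

$$\beta/B+(1-\xi)\,\alpha/A+\xi\,\gamma/\Gamma=0. \tag{4.2}$$

Moreover $0<A\le1.1\,\theta/p$, $0<B\le7/q$ and $0.99\,\theta\le\Gamma\le1.1\,\theta$, and the first two terms of (4.2) have modulus at most 2.

**Proof.** Put $\phi=\theta/p$ and $\chi=(2\pi-\theta)/q<\pi/2$. Give $y,z,\lambda$ the moduli $\rho^{1/p},\rho^{1/q},\rho$ and the arguments $\phi,-\chi,\theta$. The imaginary part of (4.2) holds for every $\rho>0$. The real part reads

$$\frac{1-\rho^{1/q}}{\sin\chi}+(1-\xi)\frac{1-\rho^{1/p}}{\sin\phi}+\xi\,\frac{1-\rho}{\sin\theta}=\tan\frac\chi2+(1-\xi)\tan\frac\phi2+\xi\tan\frac\theta2 .$$

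The left side vanishes at $\rho=1$ and exceeds the right side at $\rho=0$. So there is a solution $\rho\in(0,1)$.

Since $1-\rho\le p(1-\rho^{1/p})$, the left side is at least $(1-\rho)/\theta$. The right side is at most $\chi+\phi+\xi\theta$. By (4.1), $k(1-\rho)\le0.07$, and so $\rho^k\ge0.93$. The bounds on $A=\rho^{-1/p}\sin\phi$, $B=\rho^{-1/q}\sin\chi$ and $\Gamma=\rho^{-1}\sin\theta$ follow.

Finally, every term of the last display lies in $[0,1.02]$. The real part of each term of (4.2) is the difference of two of them, and its imaginary part is at most 1 in absolute value. □

For $1\le i\le p$, $1\le j\le q$ and $a\ge0$, put $w_{ij}^a=\lambda^ay^iz^j$. Then $|w_{ij}^a|\le1$ and $|w_{ij}^k|\ge0.93^3>0.8$. Summing geometric series gives, for $a\ge1$,

$$\sum_{l\le j}w_{il}^a+\sum_{l>j}w_{il}^{a-1}=\frac\gamma\beta\,w_{ij}^a,\qquad\sum_{l\le i}w_{lj}^a+\sum_{l>i}w_{lj}^{a-1}=\frac\gamma\alpha\,w_{ij}^a. \tag{4.3}$$

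**Theorem 4.2.** There is an absolute constant $c_0>0$ such that the following hold for every $k\ge1$.

i) If $\max(m,n)\ge4$, there is an affine $m\times n$ problem, with an initial flow, satisfying H1, H2 and H3, on which the O-D Algorithm in lexicographic order has

$$\Delta_k\ge c_0W\min\Big\{1,\ \frac{\max(m,n)}k,\ \sqrt{\frac{\min(m,n)}k}\Big\}>0 .$$

ii) There is an affine problem with $O(k)$ nodes, with an initial flow, satisfying H1, H2 and H3, on which the Block Algorithm has $\Delta_k\ge c_0Wk^{-1/3}>0$.

**Proof.** In both cases we specify the slopes, a set of usable arcs with zero cost, and complex vectors $\hat x^a$ on these arcs with entries of modulus at most 2. Let $x^a$ be the real part of $\hat x^a$ for all $a$, or the imaginary part for all $a$, whichever makes $Q(x^k)$ larger.

On the usable arcs put $t^0=10$, as in the experiments of Ferland et al., and $t^*=t^0-x^0$. Choose the intercepts so that all supply and demand prices are equal at $t^*$. Any other arc has zero flow and a constant cost large enough to keep its partial derivative positive along the bounded sequence below.

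Then $t^*$ is an equilibrium, $W=Q(t^*)/2$, and $g(t^*+x^a)=-W+Q(x^a)/2$. Since $|x^a|\le t^*$ componentwise, the flows $t^*+x^a$ are nonnegative. For the same reason $Q(x^0)\le Q(t^*)$, which is H3.

The subproblems below are strictly convex. So the flows $t^*+x^a$ are the iterates, provided that each update makes the partial derivatives of its usable arcs vanish. By linearity, this can be checked on $\hat x^a$.

i) Lexicographic order treats the arcs of every node in increasing order, so by symmetry we may assume $m\le n$. Take

$$p=m,\qquad q=n,\qquad\xi=0,\qquad\theta=\tfrac1{100}\min\{1,\ n/k,\ \sqrt{m/k}\}.$$

Then (4.1) holds. Let all arcs be usable, with $s_i=B$, $r_j=A$ and $\hat x^a=w^a$. By (4.3), the partial derivative after the update of $(i,j)$ is $(B/\beta+A/\alpha)\gamma w_{ij}^a$. This vanishes by (4.2).

We have $Q(t^*)\le144\,mn(Bn+Am)=O(mn)$. Keeping only the destination terms of $Q$ and using $|\alpha|\le2A$,

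$$2Q(x^k)\ge A\sum_j\Big|\frac\gamma\alpha\,w_{mj}^k\Big|^2\ge\frac{0.64\,n\,\Gamma^2}{4A}\ge0.1\,mn\,\theta .$$

Thus $\Delta_k/W=Q(x^k)/Q(t^*)$ is at least a constant multiple of $\theta$.

ii) Take

$$\theta=\xi=\tfrac1{100}k^{-1/3},\qquad p=\lceil\theta^{-1}\rceil,\qquad q=\lceil\theta^{-2}\rceil .$$

Again (4.1) holds. There are $pq$ origins, labelled $(i,j)$ and treated in lexicographic order, each with slope $\Gamma/\xi\le1.1$. There are $p$ "row" destinations with slope $B$, and $q$ "column" destinations with slope $A/(1-\xi)$.

Origin $(i,j)$ has two usable arcs, to row $i$ and to column $j$. On these, $\hat x^a$ equals $(\beta/B)w_{ij}^a$ and $(1-\xi)(\alpha/A)w_{ij}^a$ respectively.

Consider the moment just after block $(i,j)$ in iteration $a$. By (4.2), the price at this origin differs from its equilibrium value by $-\gamma w_{ij}^a$. By (4.3), so do the prices at row $i$ and at column $j$. Both partial derivatives therefore vanish.

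Finally, $Q(t^*)=O(pq+Bpq^2+Aqp^2)=O(pq)$. The column destinations give

$$2Q(x^k)\ge\frac{1-\xi}A\sum_j|\gamma w_{pj}^k|^2\ge0.5\,pq\,\theta .$$

Hence $\Delta_k/W$ is at least a constant multiple of $k^{-1/3}$. □

Table 4.1 expresses the results as the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon W$. It assumes H1, H2 and H3, with $\kappa$ fixed and $\varepsilon$ below an absolute constant.

**Table 4.1**

| Algorithm | Given $m\le n$, with $n\ge4$ | Over all sizes |
|---|---|---|
| O-D pairs, lexicographic order | exact order $\min\{n/\varepsilon,\ m/\varepsilon^2\}$ | unbounded |
| Blocks by origin | $O(\min\{m/\varepsilon,\ \varepsilon^{-3}\})$ | exact order $\varepsilon^{-3}$ |

With a single usable destination the two algorithms coincide. Theorem 4.2 i) therefore shows that the term $m/k$ in Theorem 3.3 is also sharp when $m\ge4$ and $k\ge m^2$. For a fixed number of origins, we have not determined the exact worst case of the Block Algorithm when $k$ lies between the orders $m$ and $m^2$.
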